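# The Approximability of G-Optimal Experimental Design: A Vector Balancing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A G-optimal design chooses $k$ experiments from a pool of $n$ vectors in $\mathbb R^p$ so that the largest prediction variance over the pool is as small as possible. Allen-Zhu, Li, Singh and Wang obtained a $(1+\varepsilon)$-approximation for $k=\Omega(p/\varepsilon^2)$, under any bound $b$ on how often an experiment may be repeated. With unlimited repetition, $k=\Omega(p/\varepsilon)$ is enough. We ask how much the bound on repetition really costs.

We give a randomized polynomial-time $(1+\varepsilon)$-approximation for $k=\Omega(p\sqrt{\log n}/\varepsilon)$ and every $b$. It comes from a rounding theorem that never looks at the criterion: with $O(p\sqrt{\log(p/\delta)})$ extra points, however large $k$ is, any fractional design can be rounded so that each fixed prediction variance increases with probability at most $\delta$.

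We also prove a matching NP-hardness result. For polynomial-size pools with $n\ge\max\{2k,p^{1.01}\}$ and any $b\le0.99k/p$, the best achievable ratio is
$$1+\Theta\Big(\min\Big\{\sqrt{p/k},\ \ p\sqrt{\log n}/k\Big\}\Big).$$
The range of $b$ is essentially exact, since the ratio falls to $1+O(p/k)$ once $b\ge k/p$.

# 1 Introduction

Fix a pool $x_1,\dots,x_n$ spanning $\mathbb R^p$, and for weights $s\in\mathbb R^n_{\ge0}$ write $\Sigma(s)=\sum_i s_ix_ix_i^\top$. This paper studies the *G-optimal design* problem with budget $k$ and multiplicity $b$:
$$\min_{s\in\mathcal S_{k,b}}F_G(s),\qquad F_G(s):=\max_{j\in[n]}x_j^\top\Sigma(s)^{-1}x_j,\qquad \mathcal S_{k,b}:=\big\{s\in\{0,\dots,b\}^n:\|s\|_1\le k\big\}.\tag{1.1}$$
We set $F_G(s)=+\infty$ if $\Sigma(s)$ is singular. The continuous relaxation replaces $\mathcal S_{k,b}$ by $\mathcal C_{k,b}:=\{\pi\in[0,b]^n:\|\pi\|_1\le k\}$.

Allen-Zhu, Li, Singh and Wang [1] approximate (1.1) within $1+\varepsilon$ when $k=\Omega(p/\varepsilon^2)$. They round a fractional design $\pi$ to an integral $\widehat s$ with $\Sigma(\widehat s)\succeq(1-O(\varepsilon))\Sigma(\pi)$, which handles all the usual criteria together. Later work lowered the budget to $p/\varepsilon$ for A- and D-optimality [11, 14, 15], and showed that $p/\varepsilon^2$ can be necessary for rounding under E-optimality [15]. To our knowledge, it has not been asked which of these two behaviors G-optimality has when repetition is limited. It turns out to have a third.

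## 1.1 Motivations

**Pools without repetition.** When the design points are patients or unlabeled images, each can be measured once, so $b=1$. The G-criterion then guarantees a good prediction for every member of the pool. Its classical theory rests on the Kiefer–Wolfowitz equivalence with D-optimality [9], which fails when weights are capped.

**Finitely many predictions.** The matrix inequality of [1] protects the variance in every direction of $\mathbb R^p$. G-optimality needs only $n$ directions. The same is true, with another finite list, in transductive linear bandits, where the rounding step is run with a budget of $O(p/\varepsilon^2)$ or $O(p^2/\varepsilon)$ [6]. It is natural to ask what protecting only these directions costs.

## 1.2 Notations and Our Main Results

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For an index set $J$, let $\Sigma_J=\sum_{i\in J}x_ix_i^\top$. A matrix $L\succeq0$ defines the *linear criterion*
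$$F_L(s):=\langle L,\Sigma(s)^{-1}\rangle .$$
Taking $L=uu^\top$ gives the prediction variance at $u$. Running times count arithmetic operations and may depend polynomially on the bit length of the input.

**Theorem 1.1** (rounding). *Let $\pi\in\mathbb R_{\ge0}^n$ satisfy $\Sigma(\pi)\succ0$, and let $\delta\in(0,1/2]$. In expected polynomial time one can sample $\widehat s$ that always satisfies $\widehat s_i\in\{\lfloor\pi_i\rfloor,\lceil\pi_i\rceil\}$, $\Sigma(\widehat s)\succ0$ and*
$$\|\widehat s\|_1\le\|\pi\|_1+O\big(p\sqrt{\log(p/\delta)}\big),$$
*and such that $\Pr[F_L(\widehat s)\le F_L(\pi)]\ge1-\delta$ for every fixed $L\succeq0$.*

The algorithm is not told $L$. Its overhead does not depend on the budget, the pool size or the conditioning of the pool.

**Theorem 1.2** (approximation). *There is an absolute constant $C$ such that, for $\varepsilon\in(0,1]$, $k\ge Cp\sqrt{\log(2n)}/\varepsilon$ and any $b$, an expected polynomial-time algorithm outputs*
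$$\widehat s\in\mathcal S_{k,b}\quad\text{with}\quad F_G(\widehat s)\le(1+\varepsilon)\min_{\pi\in\mathcal C_{k,b}}F_G(\pi).$$
*The same holds for the maximum of any $N$ linear criteria, with $\log(2Np)$ in place of $\log(2n)$.*

For the lower bound, put
$$\Delta:=\min\Big\{\sqrt{\frac pk},\ \frac pk\sqrt{\log\frac np}\Big\}.$$

**Theorem 1.3** (hardness). *For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. Call positive integers $(p,k,n,b)$ admissible if*
$$p\ge C_\gamma,\qquad k\ge C_\gamma p,\qquad 2k\le n\le2^{\sqrt p},\qquad b\le(1-\gamma)k/p .$$

*(a) Every admissible tuple has a pool with $\min_{\mathcal S_{k,b}}F_G\ge(1+c_\gamma\Delta)\min_{\mathcal C_{k,b}}F_G$.*

*(b) Let $k,n,b$ be polynomially bounded functions of $p$, computable in time $\mathrm{poly}(p)$ and admissible for all large $p$. Then it is NP-hard to approximate (1.1) within $1+c_\gamma\Delta$ on instances with these parameters.*

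If $n\ge p^{1.01}$, then $\log(n/p)=\Theta(\log n)$. In the setting of part (b), the better of Theorem 1.2 and the algorithm of [1] therefore has the optimal error up to a constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm of [1] is optimal up to $k\approx p\log n$, and ours is optimal from there on.

The condition on $b$ cannot be relaxed to $b\le k/p$.

**Proposition 1.4.** *If $k>p$ and $b\ge k/p$, then (1.1) has a deterministic polynomial-time $k/(k-p)$-approximation.*

This is a small extension of the local search analysis of Madan, Singh, Tantipongpipat and Xie [14].

*Remark* 1.5. One output of Theorem 1.1 can serve several criteria. A- and V-optimality are linear. The inequality $F_L(\widehat s)\le F_L(\pi)$ for $L=\Sigma(\pi)$ gives $\det\Sigma(\widehat s)\ge\det\Sigma(\pi)$ by the AM–GM inequality. Hence $O(p\sqrt{\log(2n)})$ extra points suffice to match $\pi$ in the A-, D-, V- and G-criteria simultaneously.

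*Remark* 1.6. The overhead in Theorem 1.1 has the optimal order for $2^{-\sqrt p}\le\delta\le p^{-2}$. Indeed, take $n=\lfloor1/(2\delta)\rfloor$, $k=\lceil p\log n\rceil$ and $b=1$. An overhead $h<k$ bounds the integrality gap by $(1-h/k)^{-1}$, so Theorem 1.3(a) forces $h=\Omega(p\sqrt{\log(1/\delta)})$.

## 1.3 Overview of Techniques

We round one binary digit at a time. Each step chooses signs $\xi_i$ and perturbs the information matrix by $E=\sum_i\xi_ix_ix_i^\top$. We do not try to make $E$ spectrally tiny. Instead, we first round up a *reserve* of $O(pK)$ points, where $K\approx\sqrt{\log(p/\delta)}$. The reserve is chosen so that its matrix $B$ dominates $Kx_ix_i^\top$ for every remaining point.

In the geometry of $B$, the remaining matrices $x_ix_i^\top$ have Frobenius norm at most $1/K$, and we sign them with the Gram–Schmidt walk. For a criterion $L$, the reserve gains a constant multiple of $\langle L,B\rangle$, while the first-order loss is subgaussian at scale $\langle L,B\rangle/K$. Thus every criterion is about $K$ standard deviations from getting worse. To control the higher-order terms of the inverse, we call the algorithm of [1] twice, each time on weights of small total mass.

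For hardness, we encode $d\approx\min\{k/p,\log(n/p)\}$ copies of a matching instance in the off-diagonal entries of the information matrix. If there is no good matching, a constant fraction of the rows have $\Omega(d)$ wrong entries. A test vector with suitable signs turns these into a deficit of order $\sqrt d$, and $O(p2^d)$ test vectors cover all sign patterns.

The difficulty specific to G-optimality is that test vectors must belong to the pool, where the designer can select them to repair the deficit. We add one vector whose multiplicity cap binds, which makes selecting many of them unaffordable. A Sidon set ensures that each one repairs little.

## 1.4 Related Work

| method | multiplicity | deterministic? | budget for ratio $1+\varepsilon$ |
|---|---|---|---|
| apportionment [17] | $b=k$ | Yes | $O(p^2/\varepsilon)$ |
| local search [14] | $b=k$ | Yes | $O(p/\varepsilon)$ |
| regret minimization [1] | any | Yes | $O(p/\varepsilon^2)$ |
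| randomized swapping [10] | any | No | $O(p/\varepsilon^2)$ |
| **Theorem 1.2** | **any** | No | $O(p\sqrt{\log n}/\varepsilon)$ |

Table 1: Polynomial-time guarantees for G-optimality.

The closest work is [1], whose rounding theorem we use as a subroutine. Lau and Zhou [10] extended it to costs. Its budget was improved for A- and D-optimality by volume sampling [15] and local search [11, 14]. Lau, Wang and Zhou [12] treated A-, D- and E-optimality with repetition by interlacing polynomials. For G-optimality, Rizk et al. [18] analyzed independent sampling and obtained an error decaying as $k^{-1/2}$.

Known inapproximability results for D- and A-optimality concern $k=p$ [4, 15], and recent ones for A- and E-optimality concern partition constraints [3]. The lower bound of [15] for large budgets is an integrality gap for E-optimality. Closer in spirit to Theorem 1.3(b) is the hardness of Weaver's two-sided discrepancy problem, due to Spielman and Zhang [19]. Our star-shaped test vectors are of the kind familiar from Alon–Boppana bounds.

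Digit-by-digit rounding is due to Lovász, Spencer and Vesztergombi [13], and the Gram–Schmidt walk to Bansal, Dadush, Garg and Lovett [2]. Harshaw, Sävje, Spielman and Zhang [7] introduced the augmented form of the walk that we use. They applied it to a different problem, balancing covariates between treatment groups.

# 2 Rounding via Vector Balancing

This section proves Theorems 1.1 and 1.2 and Proposition 1.4.

## 2.1 Reduction to a Single Digit

**Lemma 2.1** (main halving lemma). *There is an absolute constant $C_0$ such that the following holds. Let $w\in\mathbb Z_{\ge0}^n$ satisfy $\Sigma(w)\succ0$, and let $K\ge C_0\sqrt{\log(2p)}$ be an integer. In expected polynomial time one can change each odd coordinate of $w$ by $\pm1$, obtaining a random $w'$ with*

1. *$\Sigma(w')\succ0$ and $\|w'\|_1\le\|w\|_1+O(pK)$, always;*
2. *$\Pr[F_L(w')>F_L(w)]\le8e^{-K^2/4096}$ for every fixed $L\succeq0$.*

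We prove the lemma in Section 2.4.

*Proof of Theorem 1.1.* Let $t_0=\lceil\log_2(2n)\rceil$. Round each $\pi_i$ up to a multiple of $2^{-t_0}$, and call the result $\pi^{(t_0)}$. This adds at most $1$ to the total weight and increases no $F_L$.

For $t=t_0,\dots,1$, apply Lemma 2.1 to $w=2^t\pi^{(t)}$ with $K_t=\lceil C_1\sqrt{\log(p/\delta)+t}\,\rceil$, and set $\pi^{(t-1)}=2^{-t}w'$. The entries of $\pi^{(t-1)}$ are multiples of $2^{-(t-1)}$, and the $i$th entry stays in $[\lfloor\pi_i\rfloor,\lceil\pi_i\rceil]$. Output $\widehat s=\pi^{(0)}$. The added weight is at most
$$1+\sum_{t\ge1}2^{-t}\,O(pK_t)=O\big(p\sqrt{\log(p/\delta)}\big).$$
Fix $L$. If $C_1$ is large, then conditionally on the earlier steps, step $t$ increases $F_L$ with probability at most $2^{-t}\delta$. A union bound finishes the proof. $\square$

*Proof of Theorem 1.2.* The relaxation of $\max_{j\le N}F_{L_j}$ is convex, and the ellipsoid method finds a $(1+\varepsilon/3)$-approximate solution $\pi$ in polynomial time (cf. [1, Section 3]). Apply Theorem 1.1 to $(1-\varepsilon/3)\pi$ with $\delta=1/(2N)$. By the assumption on $k$, the overhead is at most $\varepsilon k/3$, so $\widehat s\in\mathcal S_{k,b}$.

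With probability at least $1/2$, we have $F_{L_j}(\widehat s)\le F_{L_j}(\pi)/(1-\varepsilon/3)$ for all $j$. Repeat until this happens. The ratio is then at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. G-optimality is the case $L_j=x_jx_j^\top$, with $N=n\ge p$. $\square$

## 2.2 Three Subroutines

The first subroutine is an additive form of the theorem of [1]. The second is essentially [14, Lemma 9]. Short derivations of both are in Appendix A.

**Lemma 2.2** (domination). *Given $\omega\in[0,1/2]^J$ with $\|\omega\|_1=\kappa$, one can find in polynomial time $S\subseteq J$ with*
$$\Sigma_S\succeq\sum_{i\in J}\omega_ix_ix_i^\top\qquad\text{and}\qquad|S|\le\kappa+14\sqrt{p\kappa}+360p .$$

**Lemma 2.3** (local search). *Given $J$ and an integer $r>p$, one can find in polynomial time $R\subseteq J$ with $|R|\le r$ and $x_jx_j^\top\preceq\frac p{r-p}\Sigma_R$ for all $j\in J\setminus R$.*

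The third is the Gram–Schmidt walk [2] run on the augmented vectors $(e_i,v_i)/\sqrt2$. Its signed sum is $1$-subgaussian by [7], which is the following statement.

**Lemma 2.4** ([2, 7]). *Given vectors $(v_i)_{i\in J}$ of norm at most $1$, one can sample $\xi\in\{\pm1\}^J$ in polynomial time so that, for all $\alpha\in\mathbb R^J$ and all vectors $\theta$,*
$$\mathbb E\exp\Big(\sum_{i\in J}\xi_i\big(\alpha_i+\langle\theta,v_i\rangle\big)\Big)\le\exp\big(\|\alpha\|^2+\|\theta\|^2\big).$$

Lemma 2.3 alone handles large multiplicities.

*Proof of Proposition 1.4.* We may assume $b\le k$. Apply Lemma 2.3 with $r=k$ to $b$ copies of each $x_j$. If some copy of $x_j$ is not selected, the variance at $x_j$ is at most $p/(k-p)$. Otherwise $\Sigma_R\succeq b\,x_jx_j^\top$, and the variance is at most $1/b\le p/k$. Conversely, every nonsingular feasible $s$ satisfies $p=\sum_is_ix_i^\top\Sigma(s)^{-1}x_i\le kF_G(s)$. $\square$

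## 2.3 The Halving Algorithm

Lemma 2.1 is invariant under the substitution $x_i\mapsto Ax_i$, $L\mapsto ALA^\top$ with $A$ invertible. As in [1], we may therefore assume $\Sigma(w)=I$. Let $U$ be the set of odd coordinates of $w$. Since $w_i\ge1$ on $U$,
$$\Sigma_U\preceq I\qquad\text{and}\qquad\sum_{i\in U}\|x_i\|^2\le p.\tag{2.1}$$
We take $C_0$ large enough that $K\ge2048$.

**Algorithm 1** (one halving step)

1. *Long vectors.* Let $H=\{i\in U:\|x_i\|>1/K\}$. Apply Lemma 2.2 to the constant weight $1/2$ on $H$, obtaining $S$. Set $\xi_i=1$ on $S$ and $\xi_i=-1$ on $H\setminus S$.
2. *Reserve.* On $U\setminus H$, apply Lemma 2.3 with $r=(K+1)p$, obtaining $R_1$. On the same set, apply Lemma 2.2 to the weights $K\|x_i\|^2\le1/2$, obtaining $R_2$. Set $\xi_i=1$ on $R=R_1\cup R_2$, and let $B=\Sigma_R$.
3. *Balancing.* Let $J=U\setminus(H\cup R)$. Sample $(\xi_i)_{i\in J}$ by Lemma 2.4 with
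$$v_i=K\,(B^\dagger)^{1/2}x_ix_i^\top(B^\dagger)^{1/2},$$
where $B^\dagger$ is the pseudoinverse. Resample until $E=\sum_{i\in J}\xi_ix_ix_i^\top$ satisfies $\|E\|_{\rm op}\le1/2$.
4. If $\sum_{i\in J}\xi_i>0$, negate all the signs on $J$. Return $w'=w+\xi$, with $\xi_i=0$ outside $U$.

By construction and (2.1), the reserve satisfies
$$B\preceq I,\qquad x_ix_i^\top\preceq B/K\ \ (i\in J),\qquad\sum_{i\in J}\|x_i\|^2x_ix_i^\top\preceq B/K.\tag{2.2}$$
In particular, for $i\in J$ the vector $x_i$ lies in the range of $B$, and $\|v_i\|_F=Kx_i^\top B^\dagger x_i\le1$. So Lemma 2.4 applies in Step 3.

## 2.4 Main Halving Lemma: Proof of Lemma 2.1

We need one tail bound, a variant of an inequality of Hsu, Kakade and Zhang [8]. Its proof is in Appendix A.

**Claim 2.5.** *Let $Q\succeq0$ and $\sigma>0$. Suppose a random vector $Z$ satisfies $\mathbb Ee^{\langle\theta,Z\rangle}\le\exp\big(\tfrac12\min\{\theta^\top Q\theta,\ \sigma^2\|\theta\|^2\}\big)$ for all $\theta$. Then for all $t\ge0$,*
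$$\Pr\big[\|Z\|^2>4\operatorname{tr}Q+8\sigma^2t\big]\le2e^{-t}.$$

**The number of points.** By (2.1), $|H|\le pK^2$. Hence
$$\sum_{i\in H}\xi_i=2|S|-|H|\le28\sqrt{p|H|/2}+720p=O(pK).$$
The weights defining $R_2$ sum to at most $pK$, so $|R|=O(pK)$. The signs on $J$ have nonpositive sum. Thus $\|w'\|_1\le\|w\|_1+O(pK)$.

**The acceptance probability.** Consider a single sample in Step 3, before any conditioning. Apply Lemma 2.4 first with $\theta=0$, and then with $\alpha=0$ and $\theta=B^{1/2}YB^{1/2}/K$ for an arbitrary $p\times p$ matrix $Y$. This gives
$$\mathbb Ee^{\langle\alpha,\xi\rangle}\le e^{\|\alpha\|^2},\qquad\mathbb Ee^{\langle Y,E\rangle}\le\exp\big(\|B^{1/2}YB^{1/2}\|_F^2/K^2\big).\tag{2.3}$$
Talagrand's comparison theorem [21, Section 8.6] says that the first bound implies
$$\mathbb E\sup_{a\in\mathcal A}\langle a,\xi\rangle\le C_2\,\mathbb E\sup_{a\in\mathcal A}\langle a,g\rangle$$
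for every bounded set $\mathcal A$, where $g$ is standard Gaussian and $C_2$ is absolute. The norm $\|E\|_{\rm op}$ is such a supremum. The standard bound for Gaussian matrix series [20, Theorem 4.1.1] now yields
$$\mathbb E\|E\|_{\rm op}\le C_2\sqrt{2\log(2p)}\,\Big\|\sum_{i\in J}\|x_i\|^2x_ix_i^\top\Big\|_{\rm op}^{1/2}\le\frac{C_2\sqrt{2\log(2p)}}K\le\frac14 .$$
The middle inequality uses $\|x_i\|\le1/K$ on $J$ and (2.1), and the last holds for large $C_0$. So each sample is accepted with probability at least $1/2$.

**Expanding the inverse.** Step 1 contributes $2\Sigma_S-\Sigma_H\succeq0$. Hence for an accepted sample,
$$\Sigma(w')\succeq I+B+E\succeq I+X,\qquad\text{where } X:=B/8+E\succeq-I/2 .$$
In particular $\Sigma(w')\succ0$. For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Moreover $X^2\preceq B^2/32+2E^2$ and $B^2\preceq B$. Therefore
$$\Sigma(w')^{-1}\preceq I-\tfrac1{16}B-E+4E^2.\tag{2.4}$$
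Fix $L\succeq0$ and put $\beta=\langle L,B\rangle$. Since $F_L(w)=\operatorname{tr}L$, Eq. (2.4) gives $F_L(w')\le F_L(w)$ whenever
$$|\langle L,E\rangle|\le\beta/32\qquad\text{and}\qquad\langle L,E^2\rangle\le\beta/128.\tag{2.5}$$
Neither condition is affected by Step 4. If $\beta=0$, then (2.2) gives $Lx_i=0$ for all $i\in J$, and (2.5) holds. Assume $\beta>0$, and again consider a single unconditioned sample.

**The linear term.** We have $\|B^{1/2}LB^{1/2}\|_F\le\operatorname{tr}(B^{1/2}LB^{1/2})=\beta$. By (2.3) and a Chernoff bound,
$$\Pr\big[|\langle L,E\rangle|>\beta/32\big]\le2e^{-K^2/4096}.$$

**The quadratic term.** View $Z=EL^{1/2}=\sum_{i\in J}\xi_iz_i$ as a vector, where $z_i=x_ix_i^\top L^{1/2}$. Then $\|Z\|_F^2=\langle L,E^2\rangle$. The first bound in (2.3) shows that we may take $Q=2\sum_iz_i\otimes z_i$ in Claim 2.5. By (2.2),
$$\operatorname{tr}Q=2\sum_{i\in J}\|x_i\|^2\,x_i^\top Lx_i\le2\beta/K.$$
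For any matrix $\Theta$ we have $\langle\Theta,Z\rangle=\langle\Theta L^{1/2},E\rangle$, and
$$\|B^{1/2}\Theta L^{1/2}B^{1/2}\|_F\le\|B^{1/2}\|_{\rm op}\,\|\Theta\|_F\,\|L^{1/2}B^{1/2}\|_F\le\sqrt\beta\,\|\Theta\|_F .$$
So the second bound in (2.3) shows that we may take $\sigma^2=2\beta/K^2$. With $t=K^2/4096$ and $K\ge2048$,
$$4\operatorname{tr}Q+8\sigma^2t\le\frac{8\beta}K+\frac\beta{256}\le\frac\beta{128}.$$
Hence $\Pr[\langle L,E^2\rangle>\beta/128]\le2e^{-K^2/4096}$.

A single sample thus violates (2.5) with probability at most $4e^{-K^2/4096}$. Conditioning on acceptance at most doubles this. $\square$

# 3 Hardness via Three-Dimensional Matching

This section proves Theorem 1.3.

## 3.1 From Matchings to Matrix Entries

By a *triple system* we mean a family of 3-element subsets of a finite set in which each element belongs to at most three triples. It is *$\mu$-far* if every family of disjoint triples misses at least a $\mu$ fraction of the elements. A *fractional perfect matching* is a nonnegative weighting of the triples that gives each element total weight $1$.

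**Fact 3.1** (Petrank [16]). *For some absolute constant $\mu\in(0,1/2)$, it is NP-hard to distinguish triple systems that have a perfect matching from those that are $\mu$-far.*

Let $\mathcal P$ be the set of the four sign vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$. They satisfy
$$\sum_{\sigma\in\mathcal P}\sigma=0,\qquad\sum_{\sigma\in\mathcal P}\sigma\sigma^\top=4I.\tag{3.1}$$
For a triple $\tau=\{c_1,c_2,c_3\}$, let $y_{\tau,\sigma}=\sum_j\sigma_je_{c_j}$. The next lemma is proved in Appendix A by a local replacement.

**Lemma 3.2.** *From a triple system $\mathcal H_0$ with $m_0$ elements and $m_1$ triples, one can construct in polynomial time a triple system $\mathcal H$ on $m=m_0+9m_1$ elements with the following properties.*

1. *If $\mathcal H_0$ has a perfect matching, so does $\mathcal H$. The same holds for fractional perfect matchings.*
2. *If $\mathcal H_0$ is $\mu$-far, then for all nonnegative integers $s_{\tau,\sigma}$, the matrix $\sum_{\tau\in\mathcal H,\sigma\in\mathcal P}s_{\tau,\sigma}y_{\tau,\sigma}y_{\tau,\sigma}^\top$ differs from $4I$ in at least $\mu m/270$ entries.*

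## 3.2 The Design Pool

Let $(p,k,n,b)$ be admissible, and let $\mathcal H$ come from Lemma 3.2. Identify its elements with $\mathbb Z_m$, put $q=50m$, and suppose
$$\gamma p/8\le q\le\gamma p/4.\tag{3.2}$$
Define
$$\nu=\big\lfloor(1-\gamma/2)k/p\big\rfloor,\qquad d=\big\lfloor\eta\min\{k/p,\ \log(n/p)\}\big\rfloor .$$
We choose $\eta=\eta(\gamma)$ small, and then $C_\gamma$ large. Using $n\le2^{\sqrt p}$, this ensures
$$\nu\ge k/(4p),\qquad b\le(1-\gamma/3)\nu,\qquad d\le\nu,\qquad2^d\le n/p,\qquad12d^2<m .$$
It also makes $d$ larger than any prescribed constant. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below depend only on $\gamma$, and not on $C_\gamma$.

**Hubs.** Write $c\sim c'$ if the elements $c,c'$ are equal or share a triple. Each $c$ has at most $7$ such neighbors. Color the elements greedily with $49$ colors so that the neighbors of any one element have distinct colors.

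Take integers $a_1,\dots,a_d\in[0,6d^2]$ whose differences $a_\ell-a_{\ell'}$, for $\ell\ne\ell'$, are nonzero and distinct. The Erdős–Turán construction [5] provides them in polynomial time. The *hubs* are the members of $[49]\times\mathbb Z_m$. Set
$$h(c,\ell)=(\mathrm{color}(c),\ c+a_\ell),\qquad\Lambda(c)=\{h(c,\ell):\ell\in[d]\}.$$
Since $12d^2<m$, the differences remain nonzero and distinct modulo $m$. Consequently:

**(H)** Each $\Lambda(c)$ consists of $d$ hubs of one color. A hub lies in at most $d$ of these sets, and two distinct hubs lie together in at most one.

**Coordinates.** Write $\mathbb R^p=\mathbb Re_\star\oplus\mathbb R^q\oplus\mathbb R^{p-q-1}$. The $q$ *main* coordinates are indexed by the elements and the hubs. Let $r$ be the largest integer such that $k':=2rq+4md/3$ satisfies
$$k'+\nu(p-q-1)+b\le k.\tag{3.3}$$
At $r=\nu$ the left side is at most $\nu(p+2q)\le k$. Hence $\nu\le r\le k/(2q)=O(\nu)$. Define $\zeta>0$ and a matrix $T$ on $\mathbb R^q$ by
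$$\zeta^2=\frac{k'}{\nu-b},\qquad T=12rI+4\sum_{c,\ell}\big(e_c+e_{h(c,\ell)}\big)\big(e_c+e_{h(c,\ell)}\big)^\top .$$
Then
$$\zeta^2\ge2,\qquad k'+b\zeta^2=\nu\zeta^2\le3k/\gamma,\qquad\operatorname{tr}T=6k'.\tag{3.4}$$
Also $T\succeq12rI$, and every row of $T$ has absolute sum at most $12r+8d\le20r$.

Let $W\subset\mathbb R^q$ consist of the $q$ coordinate vectors and the *stars*
$$e_c+\frac1{\sqrt d}\sum_{h\in\Lambda(c')}\pm e_h,$$
over all ordered pairs $c\sim c'$ and all choices of signs.

**The vectors.** The pool contains:

- *matching vectors* $e_\star+\sum_{j=1}^3\sigma_j(e_{c_j}+e_{h(c_j,\ell)})$, for each $\tau=\{c_1,c_2,c_3\}\in\mathcal H$, $\sigma\in\mathcal P$ and $\ell\in[d]$;
- *padding vectors*, namely $r$ copies of each of $e_\star\pm\sqrt6\,e_v$, for each main coordinate $v$;
- *fillers*, namely $\nu$ copies of each of the last $p-q-1$ coordinate vectors;
- one *anchor* $\zeta e_\star$;
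- *probes* $u_w=Tw/\sqrt{\nu\,w^\top Tw}$, for each $w\in W$.

The padding vectors, fillers and anchor number at most $k\le n/2$. The others number at most $4md+q+7m2^d\le n/2$. We add zero vectors to reach exactly $n$.

**Lemma 3.3** (completeness). *If $\mathcal H$ has a fractional perfect matching, then $\min_{\mathcal C_{k,b}}F_G\le1/\nu$. If it has a perfect matching, then $\min_{\mathcal S_{k,b}}F_G\le1/\nu$.*

*Proof.* Give the matching vector $(\tau,\sigma,\ell)$ the weight of $\tau$ in the matching. These weights sum to $4md/3$. Give weight $1$ to every padding vector and filler, and weight $b$ to the anchor. The design is feasible by (3.3). By (3.1) and (3.4), its information matrix is block diagonal with blocks $\nu\zeta^2$, $T$ and $\nu I$.

The anchor, the probes and the fillers have variance exactly $1/\nu$. Matching and padding vectors have variance at most $1/(\nu\zeta^2)+6/(12r)\le1/\nu$. $\square$

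**Lemma 3.4** (main soundness lemma). *Suppose $\mathcal H_0$ is $\mu$-far. If $s\in\mathcal S_{k,b}$ satisfies $F_G(s)\le(1+\varepsilon)/\nu$ with $\varepsilon\ge0$, then $p\sqrt d=O(p+\varepsilon k)$.*

*Proof of Theorem 1.3.* Since $d$ exceeds a large constant, Lemma 3.4 forces $\varepsilon=\Omega(p\sqrt d/k)=\Omega(\Delta)$. So whenever $\mathcal H_0$ is $\mu$-far, the integral optimum is at least $(1+\Omega(\Delta))/\nu$.

For (a), let $\mathcal H_0$ be a disjoint union of Fano planes, with their number chosen to satisfy (3.2). Weight $1/3$ on each line is a fractional perfect matching. Any two lines of a plane meet, so $\mathcal H_0$ is $4/7$-far. Lemma 3.3 completes the proof.

For (b), start from a sufficiently large instance of Fact 3.1, choose $p$ to satisfy (3.2), and build the pool. Lemma 3.3 and the bound above separate the two cases by a factor $1+\Omega(\Delta)$.

It remains to make the entries rational. They are polynomially bounded, and the padding vectors and fillers give $\sum_ix_ix_i^\top\succeq I$. Truncate all entries to a sufficiently large multiple of $\log n$ binary digits. In either pool, a design with $F_G\le1$ has $\Sigma(s)\succeq x_ix_i^\top$ for all $i$, and hence $\Sigma(s)\succeq I/(2n)$. Since also $F_G\ge p/k$, passing to the other pool changes its value by a factor $1+o(1/k)$. As $\Delta\ge1/k$, the gap survives. $\square$

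## 3.3 Main Soundness Lemma: Proof of Lemma 3.4

Write $\Sigma=\Sigma(s)$. By Cauchy–Schwarz, $\langle x,w\rangle^2\le(x^\top\Sigma^{-1}x)(w^\top\Sigma w)$. So every pool vector $x$ and every $w\in\mathbb R^p$ satisfy
$$w^\top\Sigma w\ge(1-\varepsilon)\,\nu\,\langle x,w\rangle^2.\tag{3.5}$$

**Few probes are selected.** Counting multiplicities, suppose $s$ selects $a$ matching and padding vectors, $t$ probes, and $b'\le b$ copies of the anchor. Apply (3.5) to the anchor with $w=e_\star$. This gives $a+b'\zeta^2\ge(1-\varepsilon)\nu\zeta^2$, so by (3.4),
$$a\ge k'+2(b-b')-3\varepsilon k/\gamma .$$
By (3.5), each filler direction is selected at least $(1-\varepsilon)\nu$ times. The slack in (3.3) is less than $2q$, so the budget constraint gives
$$a+t\le k'+(b-b')+2q+\varepsilon k .$$
Put $\Xi=2q+4\varepsilon k/\gamma=O(p+\varepsilon k)$. The two inequalities imply $t+(b-b')\le\Xi$, and therefore
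$$t\le\Xi,\qquad a\le k'+2\Xi.\tag{3.6}$$

Write the main block of $\Sigma$ as $T+E+\Gamma$, where $\Gamma$ is the contribution of the probes. The main part of every matching or padding vector has squared norm $6$. So $\operatorname{tr}E=6(a-k')\le12\Xi$.

Applying (3.5) with $x=u_w$ gives $w^\top(E+\Gamma)w\ge-\varepsilon\,w^\top Tw$. Thus the matrix $D=E+20\varepsilon rI$ satisfies
$$w^\top(D+\Gamma)w\ge0\quad\text{for all }w\in W,\qquad\operatorname{tr}D\le12\Xi+10\varepsilon k.\tag{3.7}$$

**Many entries of $E$ are nonzero.** Let $Y_\ell=\sum_{\tau,\sigma}s_{\tau,\sigma,\ell}\,y_{\tau,\sigma}y_{\tau,\sigma}^\top$, where $s_{\tau,\sigma,\ell}$ is the multiplicity of the corresponding matching vector. The neighbors of an element $c$ have distinct colors. So among pairs $(c',\ell)$ with $c'\sim c$, the hub $h(c',\ell)$ determines both $c'$ and $\ell$. It follows that
$$E_{c,\,h(c',\ell)}=(Y_\ell-4I)_{cc'}\qquad\text{whenever }c\sim c'.$$
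These entries are integers, and all other entries of $Y_\ell-4I$ vanish. Applying Lemma 3.2 for each $\ell$ gives
$$\sum_{c\sim c'}\ \sum_{h\in\Lambda(c')}|E_{ch}|\ge\mu md/270,\tag{3.8}$$
where the outer sum is over ordered pairs.

**Stars detect these entries.** For each pair $c\sim c'$, let $w_{cc'}$ be the star whose sign at $h$ is opposite to that of $E_{ch}$, with ties broken arbitrarily. No matching or padding vector involves two hubs of the same color, and $T$ has no entries between distinct hubs. So $D$ is diagonal on $\Lambda(c')$, and (3.7) reads
$$\frac2{\sqrt d}\sum_{h\in\Lambda(c')}|E_{ch}|\le D_{cc}+\frac1d\sum_{h\in\Lambda(c')}D_{hh}+w_{cc'}^\top\Gamma w_{cc'} .$$
Sum this over all pairs. By (H), each diagonal entry $D_{vv}$ receives a total coefficient in $[0,7]$. We have $\Gamma_{vv}\ge0$, and $D_{vv}+\Gamma_{vv}\ge0$ by (3.7) with $w=e_v$. Together with (3.8), this yields
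$$\frac{\mu m\sqrt d}{135}\le7\operatorname{tr}D+7\operatorname{tr}\Gamma+\sum_{c\sim c'}w_{cc'}^\top\Gamma w_{cc'}.\tag{3.9}$$

**Each probe repairs little.** Every $w\in W$ has $\|w\|\ge1$ and $\|w\|_1\le1+\sqrt d$. The bounds on $T$ and $r=O(\nu)$ then show that every probe $u$ has $\|u\|=O(1)$ and $\|u\|_1=O(\sqrt d)$. By (H),
$$\sum_{c'}\Big(\sum_{h\in\Lambda(c')}|u_h|\Big)^2\le d\sum_hu_h^2+\sum_{h\ne h'}|u_h||u_{h'}|\le d\|u\|^2+\|u\|_1^2 .$$
Therefore
$$\sum_{c\sim c'}\langle u,w_{cc'}\rangle^2\le14\|u\|^2+\frac{14}d\big(d\|u\|^2+\|u\|_1^2\big)=O(1).$$
The last two terms of (3.9) are thus $O(t)$. By (3.6) and (3.7), its right side is at most $O(p+\varepsilon k)$. By (3.2), its left side is $\Omega(p\sqrt d)$. $\square$

# 4 Concluding Remarks and Open Questions

For polynomial-size pools with $n\ge\max\{2k,p^{1.01}\}$, we have determined the approximability of G-optimal design with limited repetition, up to a constant factor in the error. The error decays as $k^{-1/2}$ until $k\approx p\log n$, and as $k^{-1}$ afterwards. Its dependence on the pool size disappears at multiplicity $k/p$. Two questions remain.

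**Very small pools.** Our upper bound involves $\sqrt{\log n}$ and our lower bound $\sqrt{\log(n/p)}$, so they need not match when $n=p^{1+o(1)}$. Do $O(p\sqrt{\log(2+N/p)})$ extra points always suffice to protect $N$ given linear criteria?

**Derandomization.** The algorithm of [1] is deterministic, while ours relies on a random signing. Can Theorem 1.2 be achieved by a deterministic algorithm, ideally one that swaps a single pair of points at a time?

# Appendix A Missing Proofs

## A.1 Proof of Lemma 2.2

The result of [1, Eq. (2.2) and Algorithm 1] is as follows. Let $\varepsilon\in(0,1/3]$, let $r$ be an integer with $5p/\varepsilon^2\le r\le|J|$, and let $\pi\in[0,1]^J$ have $\|\pi\|_1\le r$. Then one can find in polynomial time $S\subseteq J$ with $|S|\le r$ and $\Sigma_S\succeq(1-3\varepsilon)\Sigma(\pi)$. A singular $\Sigma(\pi)$ is handled by restricting to its range. If $r>|J|$, the set $S=J$ has the same properties.

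Apply this to $\pi=\omega/(1-3\varepsilon)$ with $\varepsilon\le1/6$. Then $\pi\in[0,1]^J$ and $\|\pi\|_1\le(1+6\varepsilon)\kappa$. If $\kappa\ge180p$, take $\varepsilon=\sqrt{5p/\kappa}$ and $r=\lceil(1+6\varepsilon)\kappa\rceil\le\kappa+14\sqrt{p\kappa}+1$. Otherwise take $\varepsilon=1/6$ and $r=360p$. $\square$

## A.2 Proof of Lemma 2.3

If $|J|\le r$, take $R=J$. Otherwise work in the span of $\{x_i\}_{i\in J}$, of dimension $p'\le p$, and start from a spanning set $R$ of size $r$. Perform single swaps as long as one multiplies $\det\Sigma_R$ by more than $1+1/r^2$. The number of swaps is polynomial in $r$ and the bit length of the original pool, since determinant ratios do not depend on the choice of coordinates.

At termination, put $\rho_{ij}=x_i^\top\Sigma_R^{-1}x_j$. Swapping $i\in R$ for $j\notin R$ multiplies the determinant by $(1-\rho_{ii})(1+\rho_{jj})+\rho_{ij}^2$. Sum over $i\in R$, using $\sum_i\rho_{ii}=p'$ and $\sum_i\rho_{ij}^2=\rho_{jj}$. This gives $(r-p')(1+\rho_{jj})+\rho_{jj}\le r+1/r$, and hence
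$$\rho_{jj}\le\frac{p'+1/r}{r-p'+1}\le\frac p{r-p}.\qquad\square$$

## A.3 Proof of Claim 2.5

Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalue greater than $\sigma^2$. Put
$$Z_1=\Pi Z,\quad Q_1=\sigma^2\Pi,\qquad Z_2=(I-\Pi)Z,\quad Q_2=(I-\Pi)Q .$$
For $j=1,2$ we have $\mathbb Ee^{\langle\theta,Z_j\rangle}\le e^{\theta^\top Q_j\theta/2}$, with $0\preceq Q_j\preceq\sigma^2I$ and $\operatorname{tr}Q_j\le\operatorname{tr}Q$. For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|Z_j\|^2/(4\sigma^2)}=\mathbb Ee^{\langle g,Z_j\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{g^\top Q_jg/(4\sigma^2)}=\det\Big(I-\frac{Q_j}{2\sigma^2}\Big)^{-1/2}\le e^{\operatorname{tr}Q/(2\sigma^2)} .$$
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Markov's inequality gives $\Pr[\|Z_j\|^2>2\operatorname{tr}Q+4\sigma^2t]\le e^{-t}$. The claim follows from $\|Z\|^2=\|Z_1\|^2+\|Z_2\|^2$. $\square$

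## A.4 Proof of Lemma 3.2

Replace each triple $\{c_i\}_{i\in\mathbb Z_3}$ of $\mathcal H_0$ by a *gadget*. It has nine new elements $(i,j)\in\mathbb Z_3\times[3]$ and seven triples:

- three *rows* $\{(i,1),(i,2),(i,3)\}$;
- one *column* $\{(0,1),(1,1),(2,1)\}$;
- three *links* $\{c_i,(i,2),(i+1,3)\}$.

Each new element lies in one row and one other triple. Any two triples of $\mathcal H$ share at most one element. Also $m\le10m_0$, because $m_1\le m_0$.

If the original triple has weight $\phi$, give weight $\phi$ to the column and the links, and $1-\phi$ to the rows. This proves part 1.

For part 2, let $Y$ be the matrix in question, and suppose it differs from $4I$ in $M$ entries. Call an element $c$ *good* if $Y_{cc}=4$ and all off-diagonal entries of $Y$ inside each triple containing $c$ vanish. A pair of distinct elements lies in at most one triple, so at most $3M$ elements are bad.

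Suppose $\tau$ contains a good element. Its off-diagonal entries give $\sum_{\sigma\in\mathcal P}s_{\tau,\sigma}\sigma_i\sigma_j=0$ for all $i\ne j$. These three equations force the four numbers $s_{\tau,\sigma}$ to have a common value $s_\tau$. For a good element $c$, the equation $Y_{cc}=4$ then says that exactly one triple through $c$ is *selected*, meaning $s_\tau=1$, and that the others have $s_\tau=0$.

Call a gadget good if all twelve of its elements are good. Its seven triples are connected through the new elements. So in a good gadget, either exactly the rows are selected, or exactly the column and the links are.

The good gadgets of the second kind correspond to disjoint triples of $\mathcal H_0$. They cover every good original element all of whose gadgets are good. A bad element lies in at most three gadgets, so it accounts for at most nine uncovered original elements. Hence $\mu m_0\le27M$, which gives $M\ge\mu m/270$. $\square$
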